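# Katyusha X Is Optimal Bit for Bit: The Communication Complexity of Sum-of-Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Katyusha X minimizes a convex average of $n$ smooth nonconvex functions on $\mathbb R^d$ with $\widetilde O(n+n^{3/4}\sqrt\kappa)$ component gradients, where $\kappa$ is the condition number. We ask whether some other way of accessing the components could do better: compressed gradients, Hessian sketches, exact local solves, or arbitrary messages.

We show that it cannot. Suppose each component is held by its own machine, which has unlimited computing power. If $\kappa\gtrsim\sqrt n$ and $d\gtrsim(\kappa/\sqrt n)^{3/2}+\log n$, then every randomized interactive protocol must send $\Omega(d\,n^{3/4}\sqrt\kappa)$ *bits*, even for quadratics. A quantized Katyusha X matches this up to logarithmic factors. The proof rests on a new data-processing inequality for $n$ interacting parties. As side results, we obtain communication lower bounds for PCA and for convex components, and a near-tight gradient lower bound in low dimension.

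## 1 Introduction

A lower bound in optimization usually concerns one oracle, and a method that asks different questions may escape it. This paper studies a lower bound that does not depend on the questions asked, for the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{1.1}$$

Here every $f_i$ is $L$-smooth and possibly nonconvex. The average $f$ is $\sigma$-strongly convex for some $\sigma\ge0$ and has a minimizer of norm at most $R$. This is *sum-of-nonconvex* optimization [3, 14, 25]. For a target error $\varepsilon$, put

$$\kappa=\frac{L}{\sigma+\varepsilon/R^2},\qquad m=\frac{\sqrt\kappa}{n^{1/4}}.\tag{1.2}$$

Allen-Zhu's Katyusha X [3] solves (1.1) in $\widetilde O(1+m)$ passes over the components. In each pass it extracts $O(nd)$ numbers from them. We prove that, in sufficiently high dimension, every algorithm must extract $\Omega(ndm)$ bits.

### 1.1 Motivating Examples

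- **Distributed PCA.** Machine $i$ holds a covariance matrix $M_i$, and we want a top eigenvector of the average. Shift-and-invert [14] turns this into quadratic instances of (1.1). Each machine knows all of its matrix, so it need not restrict itself to matrix-vector products.
- **Machines with similar data.** If the local Hessians are within $\delta$ of their average, then $\widetilde O(n+n^{3/4}\sqrt{\delta/\sigma})$ exchanges of vectors suffice [18, 20]. One would like to know whether compression or further local work saves a polynomial factor.
- **Linear systems in nonconvex optimization.** Fast methods for finding local minima call a solver for (1.1). Zhou [31] notes that a solver exploiting the smoothness of each individual component could narrow an $n^{1/4}$ gap for that problem. Our bounds limit any general-purpose solver of this kind.

### 1.2 Known Approaches

**Oracle lower bounds.** For convex components, Woodworth and Srebro [29] proved that order $n+\sqrt{n\kappa}$ queries are necessary. Zhou and Gu [32] obtained $n^{3/4}\sqrt\kappa$ for (1.1); see also [16]. That bound concerns algorithms that stay in the span of earlier answers, and components that are smooth only on average. Peng, Tang and Jia [23] recently treated individually smooth components and unrestricted queries, for nonconvex and Polyak–Łojasiewicz objectives. Their strongly convex instances cover the range $L/\sigma\le\sqrt n$, where acceleration plays no role.

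**Communication lower bounds.** The known bounds that grow like $\sqrt\kappa$ restrict how iterates or messages are formed [4, 17, 20]. For unrestricted protocols, Tsitsiklis and Luo [27] proved $\Omega(d\log\frac1\varepsilon)$ bits for two machines, and Alistarh and Korhonen [2] proved $\widetilde\Omega(nd)$ for $n$ machines. These amount to about one vector per machine, however large $\kappa$ is. Larger bounds are known for exact solutions of linear systems [28]. We know of no earlier bound for unrestricted protocols that recovers an accelerated rate.

### 1.3 Our Main Result

We use the blackboard model. Machine $i$ knows $f_i$ completely, and the machines take turns writing bits that everyone can read. There is no limit on the number of rounds or on how the bits are computed.

**Theorem 1** (informal). *For every $n\ge2$, if $m\gtrsim1$ and $d\gtrsim m^3+\log n$, then every randomized protocol for (1.1) writes*

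$$\Omega(ndm)=\Omega\big(d\,n^{3/4}\sqrt\kappa\big)\ \text{bits}.$$

**Theorem 2** (informal). *A quantized version of Katyusha X solves (1.1) with*

$$O\Big(d\,\big(n+n^{3/4}\sqrt\kappa\big)\log^2\big(2+\tfrac{LR^2}{\varepsilon}\big)\Big)\ \text{bits}.$$

By (1.2), Theorem 1 covers both rates of [3]: $n^{3/4}\sqrt{L/\sigma}$ in the strongly convex case, and $n^{3/4}\sqrt{LR^2/\varepsilon}$ when $\sigma=0$.

*Remark 1.1.* Take any oracle that inspects one component and returns $w$ bits. Theorem 1 shows that $\Omega(ndm/w)$ calls are needed. It also applies to a server with $n$ clients, even if the server's messages are free.

*Remark 1.2.* The hard instances satisfy $\|\nabla^2f_i-\nabla^2f\|\le2L$. Hence $\Omega(d\,n^{3/4}\sqrt{\delta/\sigma})$ bits are needed under Hessian similarity $\delta$, in the corresponding parameter range.

The proof gives each machine a Gaussian symmetric matrix. The matrices are either independent, or correlated so that the variance of their sum is larger by a factor $1+\tau$, with $\tau\approx m^{-2}$. We then establish two statements.

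- Each bit adds only $O(\tau^2/n)$, on average, to the relative entropy between the transcripts in the two cases.
- Solving (1.1) in the correlated case yields a cheaply verified witness. In the independent case such a witness exists with probability at most $\exp(-\Omega(d\tau^{3/2}))$.

Dividing $d\tau^{3/2}$ by $\tau^2/n$ gives $ndm$.

### 1.4 Our Side Results

**(1) PCA.** Finding a unit vector with Rayleigh quotient within $\varepsilon$ of the top eigenvalue of $\frac1n\sum_iM_i$, where $0\preceq M_i\preceq I$, takes $\Omega(d\,n^{3/4}/\sqrt\varepsilon)$ bits. This holds for $\varepsilon\lesssim n^{-1/2}$ and large $d$ (Theorem 4.4).

**(2) Convex components.** Two machines holding *convex* quadratics need $\Omega(d\min\{\kappa^{1/4},d^{1/3}\})$ bits (Theorem 4.5). Polynomial dependence on $\kappa$ is therefore unavoidable in the setting of [27] as well.

**(3) Low dimension.** With an exact gradient oracle, the restriction $d\gtrsim m^3$ can be dropped. At inverse-polynomial accuracy, $\Omega(n\min\{m,d\})$ queries are needed whenever $\min\{m,d\}\gtrsim\log n$ (Theorem 6.1). Thus the better of Katyusha X and a cutting-plane method is optimal up to a logarithm.

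Two gaps remain. For $d<m^3$ our bound in bits is $\Omega(nd^{4/3})$, which does not match the upper bound. For convex components we do not close the gap between $\kappa^{1/4}$ and $\kappa^{1/2}$.

### 1.5 Other Related Works

**Data processing.** Hadar, Liu, Polyanskiy and Shayevitz [15], building on [21], proved the two-party inequality from which we start. Our $n$-party inequality gains a further factor $1/n$. Woodruff and Zhang [30] proved $\widetilde\Omega(n/\tau^2)$ bounds for estimating a second moment with constant error probability. We need Gaussian inputs and the full dependence on an exponentially small error probability. Our use of the entropy power inequality is borrowed from the Gaussian CEO problem [22]. Related inequalities for estimating a mean appear in [5].

**Random matrices.** Gaussian matrices give matrix-vector lower bounds for a single matrix [26]; see [12] for recent progress. Section 4 uses the tridiagonal model and summation by parts, as in [19, 24]. Section 6 adapts an idea of Braverman, Hazan, Simchowitz and Woodworth [6]: the least eigenvalue of a Wishart matrix stays uncertain after many queries.

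### 1.6 Roadmap

Section 2 fixes the model. Section 3 proves the data-processing inequality, and Section 4 derives the communication lower bounds. Section 5 gives the matching protocol. Section 6 treats gradient queries in low dimension.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Problem Formulation

Throughout, $n\ge2$.

**Definition 2.1.** *The class $\mathcal F(L,\sigma,R)$ consists of tuples $(f_1,\dots,f_n)$ of functions on $\mathbb R^d$ such that*

- *each $\n f_i$-gradient $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i(0)\|\le LR$;*
- *the average $f$ is $\sigma$-strongly convex and has a minimizer $x^*$ with $\|x^*\|\le R$.*

A deterministic *$B$-bit protocol* is a binary tree of depth at most $B$. Each internal node names a machine, which chooses the next edge as a measurable function of its input. The leaf $\Pi$ that is reached is the *transcript*, and it determines the output. The inputs that reach any given node form a product set. Consequently, independent inputs remain independent given the transcript.

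A randomized protocol draws a tree using public coins; this subsumes private coins. It *solves* (1.1) if, on each instance of $\mathcal F(L,\sigma,R)$, its output satisfies $f(\widehat x)-f(x^*)\le\varepsilon$ with probability at least $2/3$. On other inputs its messages are extended arbitrarily.

### 2.2 Information

Let $D$ denote relative entropy, $I$ mutual information, and $h$ differential entropy. For independent random vectors $U_j$ and convex weights $\lambda_j$, the entropy power inequality states that $h(\sum_j\sqrt{\lambda_j}U_j)\ge\sum_j\lambda_jh(U_j)$ [11]. Applying it conditionally on $\Pi$ gives the following.

**Fact 2.2.** *Let $U_1,\dots,U_k$ be independent standard Gaussian vectors that are also independent given a finite-valued $\Pi$. For convex weights $\lambda_j$,*

$$I\Big(\Pi;\sum_j\sqrt{\lambda_j}\,U_j\Big)\le\sum_j\lambda_jI(\Pi;U_j).$$

### 2.3 Gaussian Matrices

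A $d\times d$ *GOE matrix* $G$ is symmetric, with independent entries $G_{ab}\sim N(0,(1+\delta_{ab})/d)$ for $a\le b$. It is a fixed linear image of a standard Gaussian vector in dimension $d(d+1)/2$.

**Fact 2.3.** *Let $G$ be a GOE matrix.*

1. [10] *$\Pr[\|G\|>3]\le2e^{-d/4}$.*
2. [19, Theorem 1] *For $0<t\le1$,*
$$\Pr[\lambda_{\max}(G)\ge2+t]\le Ce^{-cdt^{3/2}},\qquad\Pr[\lambda_{\max}(G)\le2-t]\le Ce^{-cd^2t^3}.$$
3. [13] *$G=OJO^\top$ for an orthogonal $O$ with $Oe_1=e_1$ and a symmetric tridiagonal $J$. The diagonal entries $a_j\sim N(0,2/d)$ and off-diagonal entries $b_j\sim\chi_{d-j}/\sqrt d$ of $J$ are independent.*

## 3 A Data-Processing Inequality for Many Parties

Under $\mathbb P_\tau$, let $X_1,\dots,X_n\in\mathbb R^N$ be jointly Gaussian with

$$X_i\sim N(0,I),\qquad\operatorname{Cov}(X_i,X_j)=\frac{\tau}{n-1}I\quad(i\ne j).$$

Machine $i$ holds $X_i$. No single input carries information about $\tau$, but $n^{-1/2}\sum_iX_i$ has covariance $(1+\tau)I$. Let $\Pi_\tau$ be the law of the transcript under $\mathbb P_\tau$.

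**Theorem 3.1.** *There is a universal $\tau_0>0$ such that, for all $n\ge2$, $N\ge1$ and $0\le\tau\le\tau_0$, every deterministic $B$-bit protocol satisfies*

$$D(\Pi_\tau\,\|\,\Pi_0)\le\frac{C\tau^2}{n}B.$$

**Interpretation.** With $1/\tau^2$ coordinates of the sum, one can detect the change in variance. Computing those coordinates requires a contribution from every machine. Theorem 3.1 says that interaction and coding across coordinates cannot avoid a cost of order $n/\tau^2$.

**Corollary 3.2.** *Let $0<\tau\le\tau_0$. If a randomized $B$-bit protocol accepts with probability at least $1/2$ under $\mathbb P_\tau$ and at most $p$ under $\mathbb P_0$, then*

$$B\ge c\,n\tau^{-2}\log\frac1{4p}.$$

*Proof.* The relative entropy between the two laws of the decision is at least $\frac12\log\frac1p-\log2$. By data processing, it is at most the average of $D(\Pi_\tau\|\Pi_0)$ over the public coins. □

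### 3.1 Proof Details

We start from the two-party inequality of [15]. Appendix A proves it in the form needed here.

**Lemma 3.3.** *Let $X,Y$ be jointly Gaussian standard vectors with $\operatorname{Cov}(X,Y)=\rho I$, where $0\le\rho\le c$. Let $\Pi$ be finite-valued, with $\Pr[\Pi=\pi\mid X=x,Y=y]=a_\pi(x)b_\pi(y)$. If $\nu_\rho$ denotes the law of $\Pi$, then*

$$D(\nu_\rho\,\|\,\nu_0)\le C\rho^2I(\Pi;X,Y),$$

*where the mutual information is computed at correlation $\rho$.*

We apply this lemma to one machine against all the others. Bounding each resulting mutual information by $B$ would lose a factor $n$. We avoid that loss by keeping only the *sum* of the other inputs, about which the transcript says much less.

*Proof of Theorem 3.1.* All mutual informations below are computed under $\mathbb P_\tau$.

**Step 1: detach one machine.** Let $\Pi^{(i)}$ be the law of the transcript when $(X_j)_{j\ne i}$ has its $\mathbb P_\tau$ law and $X_i$ is an independent standard Gaussian vector. We claim that

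$$D(\Pi_\tau\|\Pi_0)\le\sum_{i=1}^nD(\Pi_\tau\|\Pi^{(i)}).\tag{3.1}$$

By the chain rule, each relative entropy is a sum of nonnegative terms, one per internal node. The term at a node is its probability under $\mathbb P_\tau$, times the relative entropy between the two conditional laws of the next bit.

Consider a node where machine $i$ speaks. In the experiments defining both $\Pi_0$ and $\Pi^{(i)}$, the input $X_i$ is standard Gaussian and independent of the rest. Reaching the node is a product event, so the next bit has the same conditional law in both experiments. Hence this node's term on the left of (3.1) also appears in the $i$-th summand on the right. This proves (3.1).

**Step 2: keep only the sum.** Let $Y_i$ be $\sum_{j\ne i}X_j$, scaled to have identity covariance. Then $\operatorname{Cov}(X_i,Y_i)=\rho I$ with

$$\rho^2\le\frac{\tau^2}{n-1}\le\frac{2\tau^2}n.$$

The differences between the vectors $X_j$, $j\ne i$, and their mean are uncorrelated with $(X_i,Y_i)$, and hence independent of it. Averaging over these differences shows that the conditional law of $\Pi$ given $(X_i,Y_i)$ has the product form of Lemma 3.3. Setting $\rho=0$ in this channel gives $\Pi^{(i)}$. Therefore

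$$D(\Pi_\tau\|\Pi_0)\le\frac{C\tau^2}{n}\sum_{i=1}^nI(\Pi;X_i,Y_i).\tag{3.2}$$

**Step 3: bound the information about sums.** Put $r=\tau/(n-1)$ and write

$$X_i=\sqrt r\,V+\sqrt{1-r}\,Z_i,$$

where $V,Z_1,\dots,Z_n$ are independent standard Gaussian vectors. The $Z_i$ are independent given $V$, and also given $(V,\Pi)$. Thus the numbers $t_i=I(\Pi;Z_i\mid V)$ satisfy

$$\sum_it_i=I(\Pi;Z_1,\dots,Z_n\mid V)\le B.$$

Let $U=(n(1+\tau))^{-1/2}\sum_iX_i$. Applying Fact 2.2 conditionally on $V$ gives

$$I(\Pi;Y_i\mid V)\le\frac1{n-1}\sum_{j\ne i}t_j,\qquad I(\Pi;U\mid V)\le\frac Bn.\tag{3.3}$$

Next, put $\eta=nr/(1+\tau)$, so that $\eta\le2\tau\le\frac12$. We have $\operatorname{Cov}(V,X_i)=\sqrt r\,I=\sqrt\eta\operatorname{Cov}(U,X_i)$ for every $i$. Hence $V=\sqrt\eta\,U+\sqrt{1-\eta}\,U'$ for a standard Gaussian $U'$ independent of all the inputs. Fact 2.2 now gives

$$I(\Pi;V)\le\tfrac12I(\Pi;U)\le\tfrac12I(\Pi;V)+\tfrac12I(\Pi;U\mid V).$$

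So $I(\Pi;V)\le B/n$ by (3.3).

Finally, $X_i$ and $Y_i$ are independent given $V$, and also given $(V,\Pi)$. It follows that

$$I(\Pi;X_i,Y_i)\le I(\Pi;V)+I(\Pi;X_i\mid V)+I(\Pi;Y_i\mid V)\le\frac Bn+t_i+\frac1{n-1}\sum_{j\ne i}t_j.$$

The sum over $i$ is at most $3B$. Substituting into (3.2) completes the proof. □

## 4 Communication Lower Bounds

We now turn an optimizer into a test for correlation. Increasing the variance by $\tau$ moves the edge of the spectrum by about $\tau$. For a quadratic whose Hessian is shifted to that edge, the minimum value moves by about $\sqrt\tau$. Function values are cheap to check, because each machine contributes one number.

### 4.1 The Core Lemma

The following lemma is proved in Appendix B.

**Lemma 4.1.** *Let $\ell\ge2$ be an integer and let $d\ge C\ell^3$. With probability at least $1-Ce^{-cd/\ell^3}$, a $d\times d$ GOE matrix $G$ has both of the following properties.*

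- *(a) For all $t\ge0$, we have $G+(1+t)e_1e_1^\top\preceq(2+8\ell^{-2}+4t^2)I$.*
- *(b) Some vector $y$ satisfies $y_1=1$, $\|y\|^2\le\ell$ and $y^\top(2I-G)y\le1+3/\ell$.*

Fix an integer $\ell$ larger than a universal constant, and set

$$\alpha=1+\frac{3200}{\ell^2},\qquad\tau=\alpha^2-1,\qquad\lambda=\alpha\Big(2+\frac9{\ell^2}\Big).$$

Then $\alpha\le1+1/\ell$, $\lambda\le3$ and $\tau\le\min\{\tau_0,C\ell^{-2}\}$. Machine $i$ converts $X_i$ into a GOE matrix $G_i$ and forms

$$q_i(x)=x^\top(\lambda I-\sqrt n\,G_i)x-2x_1.$$

The average of these functions is

$$q(x)=x^\top(\lambda I-S)x-2x_1,\qquad S=\frac1{\sqrt n}\sum_iG_i.$$

Under $\mathbb P_0$ the matrix $S$ is GOE, and under $\mathbb P_\tau$ the matrix $S/\alpha$ is GOE. Call the input *regular* if $S/\alpha$ has properties (a) and (b), and $\|G_i\|\le3$ for all $i$.

**Lemma 4.2.** *Let $d\ge C(\ell^3+\log n)$.*

1. *On a regular input, each $q_i$ is $12\sqrt n$-smooth, $\lambda I-S\succeq\ell^{-2}I$, and the minimizer of $q$ has norm at most $4\sqrt\ell$.*
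2. *Suppose that on every regular input, a $B$-bit protocol outputs $\widehat x$ with $q(\widehat x)\le\min q+1/\ell$ with probability at least $2/3$. Then $B\ge c\,nd\ell$.*

*Proof.* On a regular input, the smoothness constant is at most $2(3+3\sqrt n)\le12\sqrt n$. Property (a) with $t=0$ gives $\lambda I-S\succeq e_1e_1^\top+\ell^{-2}I$. Together with (b), this yields

$$q(x)\ge-1+\frac{\|x\|^2}{\ell^2}\quad\text{for all }x,\qquad\min q\le\alpha\Big(1+\frac{12}\ell\Big)-2\le-1+\frac{14}\ell.$$

Every point within $1/\ell$ of the minimum value therefore has $q(x)\le-1+15/\ell$ and $\|x\|\le4\sqrt\ell$. This proves the first claim.

For the second claim, run the protocol and then perform the following test.

- Each machine announces whether $\|G_i\|\le3$. Reject if one of them says no, or if $\|\widehat x\|>4\sqrt\ell$.
- Each machine writes $q_i(\widehat x)$ to within $1/\ell$.
- Accept if the average of the written numbers is at most $-1+17/\ell$.

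The written numbers have size $O(\sqrt n\,\ell)$, so the test costs $O(n\log(n\ell))$ bits.

Under $\mathbb P_\tau$, the input is regular with probability at least $1-Ce^{-cd/\ell^3}-2ne^{-d/4}\ge\frac45$. Hence the test accepts with probability at least $\frac45\cdot\frac23>\frac12$.

Under $\mathbb P_0$, suppose that $S$ has property (a). Take $t=40/\ell$. Since $\lambda\ge2+8\ell^{-2}+4t^2$, every $x$ satisfies

$$q(x)\ge(1+t)x_1^2-2x_1\ge-\frac1{1+t}\ge-1+\frac{20}\ell.$$

The test then rejects, whatever the protocol outputs. So under $\mathbb P_0$ it accepts with probability at most $Ce^{-cd/\ell^3}$.

Corollary 3.2 now gives

$$B+O(n\log(n\ell))\ge c\,n\ell^4\cdot\frac d{\ell^3}=c\,nd\ell.$$

The assumption on $d$ makes the second term on the left at most half of the right side. □

### 4.2 Main Theorem

**Theorem 4.3.** *Let $n\ge2$ and define $m$ by (1.2). If $m\ge C$ and $d\ge C\log n$, then every randomized $B$-bit protocol that solves (1.1) has*

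$$B\ge c\,nd\min\{m,d^{1/3}\}.$$

*This holds even if the protocol is only required to work for quadratic components.*

*Proof.* Take $\ell=\lfloor\min\{m/14,\;c\,d^{1/3}\}\rfloor$, with constants chosen so that Lemma 4.2 applies. Put $L_0=12\sqrt n$ and $R_0=4\sqrt\ell$, and define

$$f_i(x)=\frac{LR^2}{L_0R_0^2}\,q_i\Big(\frac{R_0}Rx\Big).\tag{4.1}$$

On a regular input, each $f_i$ is $L$-smooth, $\|\nabla f_i(0)\|\le LR$, and the minimizer has norm at most $R$. Since $\ell\le m/14$,

$$\frac L{192\sqrt n\,\ell^2}\ge\frac L{\sqrt n\,m^2}=\sigma+\frac\varepsilon{R^2}.$$

The average is $L/(6\sqrt n\,\ell^2)$-strongly convex, so the instance lies in $\mathcal F(L,\sigma,R)$. An error of $1/\ell$ for $q$ corresponds to an error of $LR^2/(192\sqrt n\,\ell^2)\ge\varepsilon$ for $f$. Lemma 4.2 completes the proof. □

Taking $d\gtrsim m^3$ gives Theorem 1.

### 4.3 Top Eigenvector

**Theorem 4.4.** *Let machine $i$ hold a $d\times d$ matrix $0\preceq M_i\preceq I$, and let $M$ be the average. Put $m'=n^{-1/4}\varepsilon^{-1/2}$, and assume $m'\ge C$ and $d\ge C\log n$. Any protocol that finds, with probability at least $2/3$, a unit vector $v$ with $v^\top Mv\ge\lambda_{\max}(M)-\varepsilon$ uses at least $c\,nd\min\{m',d^{1/3}\}$ bits.*

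*Proof.* Take $\ell=\lfloor\min\{m'/3,\;c\,d^{1/3}\}\rfloor$, keep $\alpha$ and $\tau$ as above, and set $M_i=I/2+G_i/6$. These are valid inputs when all $\|G_i\|\le3$. We have $M=I/2+S/(6\sqrt n)$ and $6\sqrt n\,\varepsilon\le\ell^{-2}$.

After the protocol, reject if some $\|G_i\|>3$. Otherwise, each machine writes $\sqrt n\,v^\top G_iv$ to within $\ell^{-2}$. Accept if the average is at least $2+3\ell^{-2}$.

Under $\mathbb P_\tau$, Fact 2.3 shows that with probability at least $\frac45$ the inputs are valid and

$$\lambda_{\max}(S)\ge\alpha(2-\ell^{-2})\ge2+5\ell^{-2}.$$

So the test accepts with probability at least $\frac12$. Under $\mathbb P_0$, acceptance requires $\lambda_{\max}(S)\ge2+2\ell^{-2}$, which has probability at most $Ce^{-cd/\ell^3}$. Conclude as in Lemma 4.2. □

### 4.4 Convex Components

**Theorem 4.5.** *Let $n=2$ and $\kappa,d\ge C$. Solving (1.1) for convex quadratic components takes at least $c\,d\min\{\kappa^{1/4},d^{1/3}\}$ bits.*

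*Proof.* Use the construction of Section 4.1 in dimension $\lfloor d/2\rfloor$. If $d$ is odd, add the square of the spare coordinate to both components below. Put $A_i=(\lambda I-\sqrt2G_i)/2$ and $A=A_1+A_2=\lambda I-S$. Define

$$F_1(x,y)=\|A_1x-y-e_1\|^2,\qquad F_2(x,y)=\|A_2x+y\|^2,\qquad F=\tfrac12(F_1+F_2).$$

On a regular input, $\|A_i\|\le4$ and $\|A^{-1}\|\le\ell^2$. The map $(x,y)\mapsto(u,v)=(A_1x-y,\,A_2x+y)$ has the inverse $x=A^{-1}(u+v)$, $y=v-A_2x$, whose norm is $O(\ell^2)$.

Thus the $F_i$ are convex and $O(1)$-smooth, and $F$ is $\Omega(\ell^{-4})$-strongly convex. The minimum of $F$ is zero and is attained at a point of norm $O(\sqrt\ell)$. Moreover,

$$q(x)-\min q\le\ell^2\|Ax-e_1\|^2\le4\ell^2F(x,y).$$

An error of $1/(4\ell^3)$ for $F$ therefore suffices for Lemma 4.2. After rescaling as in (4.1), this is implied by solving (1.1) when $\ell=\lfloor c\min\{\kappa^{1/4},d^{1/3}\}\rfloor$. □

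## 5 A Matching Protocol

The upper bound combines the one-epoch analysis of [3] with unbiased rounding, as in [1]. Let $\mathcal B$ be the ball of radius $R$ centered at the origin.

**Lemma 5.1** ([3, Lemma 3.3]). *Let $\phi$ be convex and $L$-smooth. From $w_0=x$, run $w_{t+1}=\operatorname{proj}_{\mathcal B}(w_t-\eta\widetilde\nabla_t)$, where $\widetilde\nabla_t$ is conditionally unbiased for $\nabla\phi(w_t)$ with variance at most $Q\|w_t-x\|^2$. Stop after an independent geometric number of steps, supported on $\{1,2,\dots\}$ and with mean $n\ge2$. If $\eta\le\min\{\frac1{2L},\frac1{2\sqrt{Qn}}\}$, then the last point $y$ satisfies, for all $u\in\mathcal B$,*

$$\mathbb E[\phi(y)-\phi(u)]\le\frac1{n\eta}\mathbb E\Big[\langle x-y,x-u\rangle-\frac14\|x-y\|^2\Big].\tag{5.1}$$

**Theorem 5.2.** *For all parameter values, (1.1) is solved by a protocol with $O\big(nd(1+m)\log^2(2+LR^2/\varepsilon)\big)$ bits.*

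*Proof.* **One epoch.** Suppose that $\|x\|\le5R$, so that $\|\nabla f_i(x)\|\le6LR$. Each machine writes $\nabla f_i(x)$ to Euclidean accuracy $\delta$. With a net, this takes $O(d\log(2+LR/\delta))$ bits. The average of the written vectors is $\nabla f(x)+e$, where $\|e\|\le\delta$.

At step $t$, a uniformly random machine computes $\nabla f_i(w_t)-\nabla f_i(x)$. The norm of this vector is at most the publicly known number $r_t=L\|w_t-x\|$. If $r_t>0$, the machine rounds each coordinate, randomly and without bias, to an adjacent multiple of $r_t/\sqrt d$. The result has norm at most $2r_t$. There are $2^{O(d)}$ integer vectors of norm at most $2\sqrt d$, so writing it takes $O(d)$ bits.

Adding $\nabla f(x)+e$ gives an unbiased gradient estimate for $\phi=f+\langle e,\cdot\rangle$, with $Q=4L^2$. Take $\eta=1/(4L\sqrt n)$. Then (5.1) holds for $f$, with $2\delta R$ added to its right side. Every machine can compute all iterates from the blackboard.

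**Momentum.** Start from $x_0=y_0=z_0\in\mathcal B$. With $\theta_k=2/(k+2)$, use the updates of Katyusha X:

$$x_{k+1}=\theta_kz_k+(1-\theta_k)y_k,\qquad y_{k+1}=\operatorname{epoch}(x_{k+1}),\qquad z_{k+1}=z_k-\frac{x_{k+1}-y_{k+1}}{2\theta_k}.$$

For $k\ge1$, eliminating $z_k$ gives

$$(2k+4)x_{k+1}=(3k+1)y_k+(k+1)x_k-(2k-2)y_{k-1}.$$

Hence $\|x_{k+1}\|\le\frac52R+\frac12\|x_k\|$, and all $\|x_k\|\le5R$, as required.

Let $\Delta_k=\mathbb Ef(y_k)-f(x^*)$. Applying the epoch bound with $u=\theta_kx^*+(1-\theta_k)y_k$ gives

$$\Delta_{k+1}\le(1-\theta_k)\Delta_k+\frac{\theta_k^2}{n\eta}\mathbb E\big[\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big]+2\delta R.$$

Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This yields

$$\Delta_K\le\frac{16L\|x_0-x^*\|^2}{\sqrt n\,(K+1)^2}+2K\delta R.\tag{5.2}$$

**Parameters.** Take $K=\lceil C(1+m)\rceil$ and $\delta=c\varepsilon/(KR)$.

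- If $\sigma\le\varepsilon/R^2$, one run from the origin has expected error at most $\varepsilon/6$.
- Otherwise, use $\|x_0-x^*\|^2\le2(f(x_0)-f(x^*))/\sigma$ in (5.2). Each run halves the expected error, up to an additive $2c\varepsilon$. After $O(\log(2+LR^2/\varepsilon))$ restarts, the expected error is at most $\varepsilon/6$.

Each epoch costs $O(nd\log(2+LR^2/\varepsilon))$ bits in expectation. Stop the protocol if it exceeds six times the resulting bound on its expected cost. By Markov's inequality, it succeeds with probability at least $2/3$. □

This proves Theorem 2.

## 6 Gradient Queries in Low Dimension

In this section a query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$ exactly. The algorithm may choose its queries in any randomized, adaptive way. The center-of-gravity method uses $O(nd\log(LR^2/\varepsilon))$ queries [7], and Katyusha X uses $O(n(1+m)\log(LR^2/\varepsilon))$.

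**Theorem 6.1.** *Let $\sigma>0$ and $k=\lfloor\min\{d,\;c\,n^{-1/4}\sqrt{L/\sigma}\}\rfloor$. Suppose that $k\ge C\log n$ and $\varepsilon\le c\,\sigma R^2/k^3$. Then solving (1.1) with probability $2/3$ requires $\Omega(nk)$ queries, even for quadratic components.*

The proof is in Appendix C. It shows that after few queries, the average Hessian can still be nearly singular, whatever the answers were. A solution for a random right-hand side would be strong evidence against this.

# Appendix

## A Proof of Lemma 3.3

We follow the route of [15, 21], without tracking constants. First let $(X_j,Y_j)$, $j\le N$, be independent pairs of uniform signs with $\mathbb EX_jY_j=\rho$. Put

$$\Gamma=I(X;Y)-I(X;Y\mid\Pi).$$

**Reduction to $\Gamma$.** The relative entropy between the laws of $(X,Y,\Pi)$ at correlations $\rho$ and $0$ equals $I(X;Y)$. At correlation $0$, the law of $(X,Y)$ given $\Pi$ is a product measure. Relative entropy to a product measure is at least the mutual information. The chain rule therefore gives $D(\nu_\rho\|\nu_0)\le\Gamma$.

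**One coordinate.** Let $N=1$, and let $u,v$ be the means of $X,Y$ given $\Pi=\pi$. We claim that

$$I(X;Y)-I(X;Y\mid\Pi=\pi)\le C\rho^2(u^2+v^2).\tag{A.1}$$

If $\max\{|u|,|v|\}>\frac12$, this follows from $I(X;Y)\le\rho^2$.

Otherwise, the conditional law is proportional to $(1+\rho xy)e^{h_1x+h_2y}$ for some real $h_1,h_2$. This exponential family is smoothly parametrized by $\rho$ and its means $u,v$. Its mutual information $\iota(\rho,u,v)$ is thus smooth on $(-1,1)^3$.

The function $\iota$ is nonnegative and vanishes at $\rho=0$, so $\iota=\rho^2\Phi$ for a smooth $\Phi$. Flipping both signs shows that $\Phi(\rho,u,v)=\Phi(\rho,-u,-v)$. Taylor's theorem then gives

$$|\Phi(\rho,u,v)-\Phi(\rho,0,0)|\le C(u^2+v^2)\quad\text{on }[-\tfrac12,\tfrac12]^3.$$

Since $\iota(\rho,0,0)=I(X;Y)$, this proves (A.1).

Average (A.1) over $\pi$ and apply Pinsker's inequality. Using $I(\Pi;X)=I(\Pi;X\mid Y)+\Gamma$ and its symmetric counterpart, we get

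$$\Gamma\le C\rho^2\big(I(\Pi;X)+I(\Pi;Y)\big)=C\rho^2\big(I(\Pi;X\mid Y)+I(\Pi;Y\mid X)+2\Gamma\big).$$

For small $\rho$, it follows that

$$\Gamma\le C\rho^2\big(I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\big).\tag{A.2}$$

**Many coordinates.** The variable $W_j=(X_{<j},Y_{>j})$ is independent of $(X_j,Y_j)$. Given $W_j$, the unspecified parts $X_{>j}$ and $Y_{<j}$ are independent of each other and of $(X_j,Y_j)$. So the channel from $(X_j,Y_j)$ to $\Pi$ still has product form.

By the chain rule, $I(X;Y\mid\Pi)\ge\sum_jI(X_j;Y_j\mid\Pi,W_j)$. Applying (A.2) conditionally on each $W_j$ gives

$$\Gamma\le C\rho^2\sum_j\big(I(\Pi;X_j\mid X_{<j},Y_{\ge j})+I(\Pi;Y_j\mid X_{\le j},Y_{>j})\big).$$

Given $(X_{<j},Y_{\ge j})$, the variable $Y_{<j}$ is independent of $X_j$. Conditioning on it as well can only increase the first term. The first terms therefore sum to at most $I(\Pi;X\mid Y)$. Likewise, the second terms sum to at most $I(\Pi;Y\mid X)$. This proves the lemma for signs.

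**Gaussian inputs.** Take independent pairs of sign vectors $(\xi_l,\xi_l')$ as above, with correlation $2\rho$. With independent standard Gaussian vectors $Z,Z'$, put

$$X^{(M)}=\frac1{\sqrt{2M}}\sum_{l\le M}\xi_l+\frac Z{\sqrt2},\qquad Y^{(M)}=\frac1{\sqrt{2M}}\sum_{l\le M}\xi_l'+\frac{Z'}{\sqrt2}.$$

Feed these vectors to the channel. As a channel from the signs it still has product form, and its mutual information is at most $I(\Pi;X^{(M)},Y^{(M)})$.

By the central limit theorem and the Gaussian smoothing, $(X^{(M)},Y^{(M)})$ converges in total variation to the Gaussian pair with correlation $\rho$. The same holds at correlation zero. For a fixed channel with finite output, mutual information is continuous in total variation. Relative entropy is lower semicontinuous. Letting $M\to\infty$ completes the proof. □

## B Proof of Lemma 4.1

By Fact 2.3, we may replace $G$ by the tridiagonal matrix $J$. Put $b_0=1$ and

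$$s_k=\sum_{j\le k}(a_j+b_{j-1}+b_j-2).$$

Each $b_j$ is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. So it is subgaussian about its mean, with variance proxy $1/d$. Since $\mathbb Eb_j^2=1-j/d$, we also have $|\mathbb Eb_j-1|\le(j+1)/d$.

For $k\le\ell$ and $d\ge24\ell^3$, the mean of $\sum_{j\le k}(b_j-1)$ is therefore at most $1/(12\ell)$ in absolute value. By the maximal inequality for sums of independent subgaussian variables, with probability at least $1-Ce^{-cd/\ell^3}$,

$$\max_{k\le\ell}\Big|\sum_{j\le k}a_j\Big|\le\frac1{3\ell},\qquad\max_{k\le\ell}\Big|\sum_{j\le k}(b_j-1)\Big|\le\frac1{3\ell}.$$

Combining this with Fact 2.3, we may assume that

$$\lambda_{\max}(J)\le2+\ell^{-2},\qquad|s_j|\le\frac1\ell\ \text{ and }\ \frac12\le b_j\le\frac32\quad\text{for }j\le\ell.$$

Let $y$ be supported on the first $\ell$ coordinates. Use $2y_jy_{j+1}=y_j^2+y_{j+1}^2-(y_j-y_{j+1})^2$ and sum by parts:

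$$y^\top Jy+(1+t)y_1^2=2\|y\|^2+\sum_{j\le\ell}(s_j+t)(y_j^2-y_{j+1}^2)-\sum_{j\le\ell}b_j(y_j-y_{j+1})^2.\tag{B.1}$$

**Property (b).** Take $t=0$ and $y_j=1-(j-1)/\ell$ for $j\le\ell$. Then (B.1) gives

$$y^\top(2I-J)y\le1+\frac1\ell+\frac3{2\ell}\le1+\frac3\ell.$$

**Property (a).** Put $E=\sum_{j\le\ell}(y_j-y_{j+1})^2$. By Cauchy–Schwarz, the right side of (B.1) is at most

$$2\|y\|^2+2\Big(t+\frac1\ell\Big)\|y\|\sqrt E-\frac E2\le\big(2+4t^2+4\ell^{-2}\big)\|y\|^2.\tag{B.2}$$

Now take any $x\in\mathbb R^d$. Set $\omega_j=\frac\pi2\min\{(j-1)/\ell,1\}$, $y_j=x_j\cos\omega_j$ and $z_j=x_j\sin\omega_j$. Then $y$ is supported on the first $\ell$ coordinates, $y_1=x_1$, and $\|y\|^2+\|z\|^2=\|x\|^2$. Moreover,

$$x^\top Jx-y^\top Jy-z^\top Jz=2\Big(1-\cos\frac\pi{2\ell}\Big)\sum_{j\le\ell}b_jx_jx_{j+1}\le\frac4{\ell^2}\|x\|^2.$$

Adding (B.2) and $z^\top Jz\le(2+\ell^{-2})\|z\|^2$ proves (a). □

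## C Proof of Theorem 6.1

We work in $\mathbb R^k$. If $d>k$, add half the squared norm of the remaining coordinates to every component.

**The distribution.** Under $\mathbb Q$, let $H_1,\dots,H_n$ be independent $k\times k$ GOE matrices, and put $W=n^{-1/2}\sum_iH_i$. Define $\mathbb P$ by giving $W$ the density proportional to $e^{-k\operatorname{tr}W}\mathbf 1_{W\succeq0}$, while keeping the conditional law of $(H_i)$ given $W$. The density of $\mathbb P$ is proportional to

$$\exp\Big(-k\operatorname{tr}W+\frac k4\|W\|_F^2-\frac k4\sum_i\|H_i\|_F^2\Big)\mathbf 1_{W\succeq0}.\tag{C.1}$$

Under $\mathbb P$, the matrix $2kW$ is standard Wishart with $k+1$ degrees of freedom. Hence $\|W\|\le4$ with probability at least $1-e^{-ck}$ [10]. Translating $W$ by $sI$ shows that

$$\mathbb P[\lambda_{\min}(W)\le s]=1-e^{-k^2s}\qquad(s\ge0).\tag{C.2}$$

We can also write $H_i=W/\sqrt n+G_i-\frac1n\sum_jG_j$, with independent GOE matrices $G_i$. Let $b\sim N(0,I)$ be independent of all these matrices, and reveal it to the algorithm. Define

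$$g_i(x)=\frac{\sqrt n}2x^\top H_ix-b^\top x,\qquad\mu=\frac1{100k^2},\qquad R_0=\frac{2\sqrt k}\mu.$$

The average Hessian is $W$. With probability at least $0.95$, we have $\mu I\preceq W\preceq4I$, $\|b\|\le2\sqrt k$, and $\|H_i\|\le10$ for all $i$. On this event, the functions

$$f_i(x)=\frac{\sigma R^2}{\mu R_0^2}\,g_i\Big(\frac{R_0}Rx\Big)$$

form an instance of $\mathcal F(L,\sigma,R)$, because $1000\sqrt n\,k^2\sigma\le L$.

An error of $\varepsilon$ for $f$ corresponds to an error of $400k^3\varepsilon/(\sigma R^2)$ for the average of the $g_i$. By assumption this is at most a small constant. A successful output, written in the coordinates of the $g_i$, therefore satisfies

$$\|\widehat x\|\le2R_0,\qquad\|W\widehat x-b\|\le\frac1{20}.\tag{C.3}$$

**The transcript.** Suppose that an algorithm solves the problem with at most $nk/400$ queries. A query reveals no more than a product $H_ix$. Add $n$ queries at $\widehat x$, so that (C.3) is determined by the transcript. We include $b$ and the random coins in the transcript.

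By orthogonalizing and padding, we may assume that there are exactly $q=\lfloor nk/200\rfloor$ queries $(i_t,v_t)$, and that the vectors sent to each component are orthonormal. Let $P_i$ project onto the orthogonal complement of the vectors sent to component $i$. Put

$$\overline P=\frac1n\sum_iP_i,\qquad T=\sum_{t\le q}v_t^\top H_{i_t}v_t.$$

Then $0\preceq\overline P\preceq I$ and $\operatorname{tr}\overline P\ge k/2$.

Under $\mathbb Q$, rotation invariance and induction on the queries show that the unqueried blocks remain independent compressions of fresh GOE matrices; compare [26]. This has two consequences.

- Under $\mathbb Q$, we have $T\sim N(0,2q/k)$. Hence $\mathbb Q[T>k\sqrt n/2]\le e^{-12k^2}$.
- Under $\mathbb P$, the law of $(H_i)$ given the transcript has density proportional to (C.1) on the affine space of consistent inputs.

We transfer the first statement to $\mathbb P$. Since a GOE matrix has norm at most $3$ with probability at least $\frac12$,

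$$\int_{W\succeq0}e^{-k\operatorname{tr}W}dW\ge e^{-6k^2}\operatorname{vol}\{\|W-3I\|\le3\}\ge\frac12e^{-6k^2}\int e^{-k\|W\|_F^2/4}dW.$$

When $0\preceq W\preceq4I$, we have $\|W\|_F^2\le4\operatorname{tr}W$, and so $d\mathbb P/d\mathbb Q\le2e^{6k^2}$ there.

Let $\mathcal E$ be the event that (C.3) holds and $T\le k\sqrt n/2$. It is determined by the transcript, and

$$\mathbb P[\mathcal E]\ge0.95\cdot\tfrac23-2e^{-6k^2}\ge\tfrac12.$$

**The Hessian can still be nearly singular.** Fix a transcript in $\mathcal E$. The shift $H_i\mapsto H_i+tP_i/\sqrt n$ preserves the transcript and sends $W$ to $W+t\overline P$. Since $\sum_i\langle H_i,P_i\rangle=\sqrt n\operatorname{tr}W-T$, the derivative of the exponent in (C.1) along this direction is

$$-k\operatorname{tr}\overline P-\frac k2\langle W,I-\overline P\rangle+\frac{kT}{2\sqrt n}\le-\frac{k^2}4$$

at every consistent input with $W\succeq0$.

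On each line in this direction that meets the support, the support is a half-line $[t_0,\infty)$. The matrix $W$ is singular at $t_0$, so $\lambda_{\min}(W)\le t-t_0$ along the half-line. By the derivative bound, $t-t_0$ is stochastically dominated by an exponential variable of rate $k^2/4$. Integrating over lines and transcripts gives

$$\mathbb P[\mathcal E,\ \lambda_{\min}(W)\le s]\ge\frac12\big(1-e^{-k^2s/4}\big).\tag{C.4}$$

**Contradiction.** Let $v$ be a unit eigenvector of $W$ for its least eigenvalue, and let $s\le1/(40R_0)$. If (C.3) holds and $\lambda_{\min}(W)\le s$, then

$$|v^\top b|\le2R_0s+\frac1{20}\le\frac1{10}.$$

Given $W$, the variable $v^\top b$ is standard Gaussian, so this has probability at most $\frac1{10}$. By (C.2),

$$\mathbb P[\mathcal E,\ \lambda_{\min}(W)\le s]\le\frac1{10}\big(1-e^{-k^2s}\big).\tag{C.5}$$

Divide (C.4) and (C.5) by $k^2s$ and let $s\to0$. We obtain $\frac18\le\frac1{10}$, a contradiction. □
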